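\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{cs}{Case Study}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}

\begin{document}

\title{The least buffer time and least expected energy for a safely separated fleet of cruising trains with small random errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the least expected energy needed to keep a fleet of trains separated under three-aspect signalling when running times suffer Wiener errors and arbitrary feedback is allowed. The results hold to leading order for small noise and high reliability. The trains are identical, are scheduled to cruise on level track at speed $V$, and must pass each signal within narrow tolerances on time and speed. Let $\theta^2$ be the error variance per unit time, $p$ the allowed probability of failure, and $H$ and $K$ the limits on traction and braking. We show that these limits act as if the amount
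$$
\delta_* = \tfrac32 \left[ V \theta^4 \log^2(1/p)/(H+K) \right]^{1/3}
$$
were deducted from every buffer time. The least expected excess energy, with lateness priced at its marginal cost, is then an explicit multiple of $\log(1/P)$, where $P$ is the probability that an uncontrolled fleet satisfies the tightened constraints. For trains that cannot communicate we prove similar bounds, with $P$ replaced by the probability of the best set of compatible time windows. The deductions in the upper and lower bounds agree when the limits on net acceleration and deceleration are equal. For a long regular service $\delta_*$ is the least feasible buffer, with or without communication. Communication divides the excess energy of such a service by three if the buffer is much larger than both $\delta_*$ and the error on one section, and much smaller than both the time tolerance and the error on the whole journey.
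\end{abstract}

\section{Introduction}
\label{s:int}

Trains never run exactly to plan, and so timetables contain buffer times. Howlett, Pudney and Albrecht \cite{hpa} optimize the deterministic schedule for a fleet, insert buffers, and then test the result against running-time errors modelled by a Wiener process. In their example a buffer of about twice the standard deviation of the journey time removes nearly all conflicts.

A driver advisory system can respond to errors as they occur, but each response uses energy and is limited by the motors and brakes. It is therefore natural to ask how small the buffers can be, what a given set of buffers must cost, and how much is gained when the trains share information. In this paper we answer these questions for the speedhold part of a journey. Sections~\ref{s:ppf} to \ref{s:gf} formulate the problem and Sections~\ref{s:mtr} and \ref{s:atr} state the results.

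\subsection{A preliminary problem formulation}
\label{s:ppf}

Identical trains ${\mathfrak T}_1,\ldots,{\mathfrak T}_m$ enter a level corridor at $x_0=0$ and pass signals at $x_1<\cdots<x_n=X$. Train ${\mathfrak T}_i$ enters at time $h_{i,0}$ with speed $V$ and is scheduled to pass $x_j$ at time $h_{i,j}=h_{i,0}+x_j/V$. The section times $\tau_j=(x_j-x_{j-1})/V$ lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. The actual signal times are denoted by $t_{i,j}$. Safe separation means
\begin{equation}
\label{sep}
t_{i,j+1}\le t_{i+1,j-1}\qquad (1\le i\le m-1,\ 2\le j\le n-1).
\end{equation}
The corresponding buffer is $\delta_{i,j}=h_{i+1,j-1}-h_{i,j+1}$. The buffers need not be equal. They may even be negative, in which case the driving strategy has to resolve a conflict in the timetable.

\subsection{The equations of motion with random errors}
\label{s:em}

As in \cite[Sections 1.3 and 11]{hpa} we use position as the independent variable, and the error in elapsed time is a Wiener process evaluated at the scheduled time. Thus
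\begin{align}
v_i v_i^{\,\prime} &= u_i-r(v_i), \qquad -K(v_i)\le u_i\le H(v_i), \label{emv}\\
t_i(x) &= h_{i,0}+\int_0^x \frac{dx'}{v_i(x')}+\theta\left[W_i(h_{i,0}+x/V)-W_i(h_{i,0})\right], \label{emt}
\end{align}
where $W_1,\ldots,W_m$ are independent standard Wiener processes and $t_{i,j}=t_i(x_j)$. Speeds are confined to a fixed compact interval in $(0,\infty)$ with $V$ in its interior. On this interval $H$ and $K$ are positive and continuous, the resistance $r$ is $C^2$, and $\psi(v)=v^2r^{\,\prime}(v)$ has a positive derivative. We assume $0<r(V)<H(V)$ and define
$$
a=\frac{H(V)-r(V)}{V},\qquad b=\frac{K(V)+r(V)}{V},\qquad \alpha=\frac{a+b}{2},\qquad \Gamma=V\psi^{\,\prime}(V).
$$

\subsection{A general formulation of the stochastic separation problem}
\label{s:gf}

Information is indexed by scheduled time. Let $\cF_t$ be the history of all the processes $W_i$ up to time $t$. A strategy is {\em connected} if each control $u_i$, regarded as a function of $t=h_{i,0}+x/V$, is progressively measurable for $\cF_t$. It is {\em stand-alone} if in addition $u_i$ depends only on $W_i$.

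A run {\em succeeds} if (\ref{sep}) holds and every train passes every signal with
$$
|t_{i,j}-h_{i,j}|\le w \qquad\mbox{and}\qquad |v_i(x_j)-V|\le\kappa V,
$$
where $w$ and $\kappa$ are given tolerances. A strategy is {\em reliable} if it succeeds with probability at least $1-p$. Its cost is the expected excess energy
\begin{equation}
\label{cost}
J=\sum_{i=1}^m \E\left[\int_0^X u_i^+\,dx-r(V)X+\frac{V^2-v_i(X)^2}{2}+\psi(V)(t_{i,n}-h_{i,n})\right].
\end{equation}
The last two terms settle the account at the exit. Missing kinetic energy is charged at face value. Lateness is charged, and earliness credited, at the marginal rate $\psi(V)$ at which an optimal journey trades energy for time \cite[Section 1.7]{hpa}.

\begin{problem}
Find the infimum $J_{\rm con}$ of $J$ over reliable connected strategies. $\hfill\Box$
\end{problem}

\begin{problem}
Find the infimum $J_{\rm sa}$ of $J$ over reliable stand-alone strategies. $\hfill\Box$
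\end{problem}

The infimum is $\infty$ if there is no such strategy. Write
$$
N=mn,\qquad L=\log(1/p),\qquad s=(\theta^2L)^{1/3}.
$$
We fix the units, the train, $V$, $\tau_{\min}$ and $\tau_{\max}$, and consider any sequence of instances with
\begin{equation}
\label{regime}
\theta\to0,\qquad \log(N/\theta)\ll L,\qquad s^2\ll w\ll s\ll\kappa\ll1,
\end{equation}
where $\ll$ means that the ratio tends to zero. {\em Condition (\ref{regime}) is assumed throughout.} It holds, for example, if $m$ and $n$ are bounded by powers of $1/\theta$, $L=\log^2(1/\theta)$, $\kappa=\theta^{1/2}$ and $w=\theta^{c}$ with $2/3<c<4/3$.

\subsection{The main theoretical results}
\label{s:mtr}

The patterns of lateness that leave a reserve $d$ in every buffer form the polytope
$$
\cP(d,w)=\left\{z\in{\mathbb R}^{m\times n} : |z_{i,j}|\le w,\ \ z_{i,j+1}-z_{i+1,j-1}\le\delta_{i,j}-d\right\},
$$
with one difference inequality for each constraint in (\ref{sep}). Let $\mu$ be the Gaussian law of $z_{i,j}=\theta[W_i(h_{i,j})-W_i(h_{i,0})]$. This is the lateness of a fleet that simply holds speed $V$. A {\em box} is a product of intervals, that is, a choice of one time window for each train at each signal. Define
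$$
F(d,w)=-\log\mu(\cP(d,w)),\qquad F_{\rm box}(d,w)=\inf_{\mbox{\scriptsize boxes}\ \cA\subset\cP(d,w)}\left[-\log\mu(\cA)\right],
$$
with values in $[0,\infty]$, and define
\begin{equation}
\label{dstar}
\delta_*=\frac32\left[\frac{V\theta^4L^2}{H(V)+K(V)}\right]^{1/3},\qquad \delta_\circ=\left[\frac{(a+b)^2}{4ab}\right]^{1/3}\delta_*.
\end{equation}

\begin{theorem}
\label{t1}
Let $0<\eta<1$. For all sufficiently late instances in a sequence satisfying (\ref{regime}),
\begin{align*}
J_{\rm con}/(\Gamma\theta^2)&\ge(1-\eta)\,F\big((1-\eta)\delta_*,(1+\eta)w\big)-\eta,\\
J_{\rm con}/(\Gamma\theta^2)&\le(1+\eta)\,F\big((1+\eta)\delta_*,(1-\eta)w\big)+\eta.
\end{align*}
\end{theorem}

\begin{theorem}
\label{t2}
Under the same assumptions,
\begin{align*}
J_{\rm sa}/(\Gamma\theta^2)&\ge(1-\eta)\,F_{\rm box}\big((1-\eta)\delta_*,(1+\eta)w\big)-\eta,\\
J_{\rm sa}/(\Gamma\theta^2)&\le(1+\eta)\,F_{\rm box}\big((1+\eta)\delta_\circ,(1-\eta)w\big)+\eta.
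\end{align*}
\end{theorem}

The two reserves in Theorem~\ref{t2} coincide if $a=b$. Otherwise a gap remains. For the train studied in \cite{hpa} they differ by about $7.5\%$.

\subsection{Application of the theoretical results}
\label{s:atr}

A timetable is {\em regular} if all $\tau_j=\tau$ and all $\delta_{i,j}=\delta$. The error on one section then has standard deviation $\sigma=\theta\sqrt\tau$.

\begin{corollary}[The least buffer]
\label{c1}
Consider regular timetables with $w\ll\delta_*\min\{m,n\}$, and fix $0<\eta<1$. If $\delta\le(1-\eta)\delta_*$ then eventually no connected strategy is reliable. If $\delta\ge(1+\eta)\delta_*$ then eventually there is a reliable stand-alone strategy.
\end{corollary}

\begin{corollary}[The least energy]
\label{c2}
Consider regular timetables with $\liminf\delta/\delta_*>1$ and $\delta\ll w\ll\delta\min\{m,n\}$. Then
$$
\frac{J_{\rm con}}{mn\,\Gamma\theta^2}\sim
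\begin{cases}
\dfrac{\pi^2}{6}\dfrac{\sigma^2}{(\delta-\delta_*)^2} & \mbox{if } \sigma\ll\delta\ll\sigma\sqrt n,\\[3mm]
\log\dfrac{\sigma}{\delta-\delta_*} & \mbox{if } \delta\ll\sigma.
\end{cases}
$$
If also $a=b$ or $\delta_*\ll\delta$, then $J_{\rm sa}/J_{\rm con}$ tends to $3$ in the first case and to $1$ in the second.
\end{corollary}

\subsection{Terminology}

\begin{itemize}
\item The letters $c$ and $C$ denote positive constants that do not depend on the instance or the strategy. Inequalities are asserted for all sufficiently late instances.
\item An event holds with {\em overwhelming probability} if it fails with probability at most $e^{-cL}$. By (\ref{regime}) each of $N$, $1/\theta$ and $1/s$ is $e^{o(L)}$. We may therefore intersect such events over all trains and signals.
\item For processes $f=(f_i)$ and $g=(g_i)$ we write $\langle f,g\rangle=\theta^{-2}\sum_i\E\int_{h_{i,0}}^{h_{i,n}}f_ig_i\,dt$ and $\|f\|^2=\langle f,f\rangle$.
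\end{itemize}

\section{Structure of the paper}

Sections~\ref{s:pw} and \ref{s:con} place the results in context. Section~\ref{s:ideal} treats an ideal fleet that can change speed instantly. The lower bounds are proved in Section~\ref{s:low} and the upper bounds in Section~\ref{s:up}. The corollaries are derived in Section~\ref{s:reg}, and Section~\ref{s:cs} evaluates the constants for a real train. The Appendix states the background results that we use.

\section{Previous work}
\label{s:pw}

The deterministic separation problem is studied for two trains in \cite{alb18,alb22} and for a fleet in \cite{hpa}. Fleets subject to limits on energy consumption are treated in \cite{hkp}. Random disturbances have mostly been handled numerically, either in the timetable \cite{kro} or in the speed profiles \cite{goo}. Time and speed windows at key locations are known as train path envelopes \cite{wan}, and a box inside a system of difference inequalities is known as a temporal decoupling \cite{hun}. Analytic results on the design of linear feedback, measured by variances, are available for vehicle formations \cite{lin} and for bus holding \cite{zhe}.

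The identity between a quadratic control cost and the logarithm of a probability is classical. See Fleming \cite{fle}, F\"ollmer \cite{fol} and Lehec \cite{leh}, and Kappen \cite{kap} for its use in path-integral control. It requires an unbounded control that acts on the same variable as the noise. For a train the noise acts on elapsed time, while the control is bounded and acts on its second derivative. Steering a forecast miss, with an effectiveness that decreases as the target approaches, is a standard idea in terminal guidance \cite{bat}. We use both ideas.

Non-intersecting random paths were used to model buses in \cite{bai}, and Dyson's Brownian motion was obtained from a stochastic game in \cite{car}. The constant $\pi^2/6$ in Corollary~\ref{c2} is the familiar one for non-intersecting paths \cite{fis}.

\section{Contribution}
\label{s:con}

We determine what becomes of the logarithmic identity for trains with inertia. It survives after one change, which is that every buffer is reduced by $\delta_*$. The lower bound applies to all feedback strategies and allows the numbers of trains and signals to grow. The upper bound uses an explicit strategy. Theorem~\ref{t2} shows in addition that, apart from the gap between $\delta_*$ and $\delta_\circ$, nothing improves on fixed time windows when trains cannot communicate. We are not aware of an earlier sharp bound of this kind on either the buffer or the energy.

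\begin{remark}
The density of $\mu$ is proportional to $\exp[-Q(z)/(\Gamma\theta^2)]$, where
$$
Q(z)=\sum_{i,j}\Gamma(z_{i,j}-z_{i,j-1})^2/(2\tau_j),\qquad z_{i,0}=0.
$$
This is the quadratic term in the constant-speed cost of \cite[Section 6]{hpa}. Theorem~\ref{t1} thus replaces minimization over the polytope by integration over it, and no list of active constraints is needed. Integrals of log-concave functions can be approximated in randomized polynomial time \cite{lov}. $\hfill\Box$
\end{remark}

\section{The optimization problem with ideal strategies}
\label{s:ideal}

From now on the independent variable for ${\mathfrak T}_i$ is the scheduled time $t\in[h_{i,0},h_{i,n}]$. Define the {\em lateness} $e_i=t_i(x)-t$ and the {\em pace} $y_i=V/v_i-1$. Equations (\ref{emv}) and (\ref{emt}) become
\begin{equation}
\label{ey}
de_i=y_i\,dt+\theta\,dW_i,\qquad \dot y_i=-V^2[u_i-r(v_i)]/v_i^3.
\end{equation}
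Hence $y_i$ and $\dot y_i$ are bounded by constants, and the allowed range of $\dot y_i$ tends to $[-a,b]$ as $y_i\to0$. Integration of (\ref{emv}) turns (\ref{cost}) into
\begin{equation}
\label{cost2}
J=\sum_i\E\left[\Gamma\int\Phi(y_i)\,dt+\int u_i^-\,dx\right],
\end{equation}
where $u^-=\max\{-u,0\}$ and $\Gamma\Phi(y)=V[r(V/(1+y))-r(V)]+\psi(V)y$. With $v=V/(1+y)$ we have $\Gamma\Phi'(y)=\psi(V)-\psi(v)$ and $\Gamma\Phi''(y)=v^2\psi^{\,\prime}(v)/V$. Therefore, for some $c_0>0$,
\begin{equation}
\label{phi}
\Phi(y)\ge c_0y^2,\qquad \Phi(y)\sim y^2/2\quad\mbox{as } y\to0.
\end{equation}

An {\em ideal} strategy is any adapted pace $f$, with cost $\frac12\|f\|^2$ and no bound on $f$ or its rate of change. The first lemma is F\"ollmer's construction, together with an estimate that does not depend on the size of the fleet.

\begin{lemma}
\label{l1}
Let $\cA\subset[-2w,2w]^N$ be a Borel set with $\mu(\cA)>0$. There is an ideal strategy $f$ with $\frac12\|f\|^2=-\log\mu(\cA)$ whose lateness $\xi$ satisfies $[\xi_i(h_{i,j})]\in\cA$ almost surely. For $q\ge2$ and almost all $t\in(h_{i,j-1},h_{i,j})$,
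\begin{equation}
\label{mom}
\left(\E|f_i(t)|^q\right)^{1/q}\le C\left[w+\theta\sqrt{q/(h_{i,j}-t)}\right].
\end{equation}
If $\cA$ is a box then $f_i$ depends only on $W_i$.
\end{lemma}

\begin{proof}
Let $\xi$ have the law of the uncontrolled lateness conditioned on $\cA$. This law has relative entropy $-\log\mu(\cA)$. By Appendix~\ref{a1} we can write $d\xi=f\,dt+\theta\,dW$ with $\frac12\|f\|^2$ equal to this entropy. Here $f=\theta^2\nabla\log\Pi$, where $\Pi$ is the probability of $\cA$ for the uncontrolled fleet given the present lateness and the signal values already recorded.

Between consecutive members of the set $\{h_{i,j}\}$ the function $\Pi$ is a positive solution of the backward heat equation. Thus $f$ is locally Lipschitz in the present lateness, and $\xi$ is determined causally by $W$ on one interval after another. We may therefore take $W$ to be the given noise. If $\cA$ is a box then $\Pi$ is a product over the trains, which proves the last assertion.

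Given all the signal values, the paths between them are independent Brownian bridges. Hence $f_i(t)$ is the conditional expectation, given the past, of the bridge drift
$$
[\xi_i(h_{i,j})-\xi_i(t)]/(h_{i,j}-t).
$$
This is the sum of a slope of size at most $4w/\tau_{\min}$ and a centred normal variable of variance at most $\theta^2/(h_{i,j}-t)$. Jensen's inequality gives (\ref{mom}).
\end{proof}

Fix $B\ge1$ and put $\ell=Bs$. Define
\begin{equation}
\label{M}
M=\max_i\ \max_{t\le t'\le t+2\ell}\left[\int_t^{t'}|f_i|+\theta|W_i(t')-W_i(t)|\right],
\end{equation}
where $t$ and $t'$ range over the journey of ${\mathfrak T}_i$.

\begin{lemma}
\label{l2}
There is a constant $C_1$, independent of $B$, such that the following statements hold uniformly in $\cA$ for each fixed $\gamma>0$.
\begin{enumerate}
\item[(i)] $\PP[M\ge C_1\sqrt B\,s^2]\le e^{-2L}$.
\item[(ii)] With overwhelming probability $M\le\gamma s^2$.
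\item[(iii)] With overwhelming probability $\int_{h_{i,j-1}}^{h_{i,j}}(|f_i|-\gamma s)^+dt\le\gamma s^2$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every interval in (\ref{M}) lies in one of $O(N/s)=e^{o(L)}$ fixed intervals of length at most $4\ell$. On each of these, (\ref{mom}) and the inequalities of Minkowski and Doob bound the $q$-norm of the inner maximum by $C(w\ell+\theta\sqrt{q\ell})$. Take $q=\rho L$ with $\rho>0$ fixed. Since $w\ll s$ and $\theta^2L=s^3$, the bound is at most $2C\sqrt{\rho B}\,s^2$. By Markov's inequality the maximum reaches three times this value with probability at most $e^{-\rho L}$. The choice $\rho=3$ gives (i), and a small $\rho$ gives (ii).

For (iii), the last $s$ units of time in a section contribute at most $\gamma s^2/2$ by (ii). Elsewhere in the section, if $\rho$ is small, (\ref{mom}) bounds the $q$-norm of $f_i(t)$ by $\gamma s/3$. Hence
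$$
\E(|f_i(t)|-\gamma s)^+\le\gamma s\,\E|f_i(t)/(\gamma s)|^q\le\gamma s\,e^{-\rho L}.
$$
Integrate over the section and apply Markov's inequality again.
\end{proof}

\section{A lower bound for realistic strategies}
\label{s:low}

Fix $\eta$ and any reliable strategy. We first show that the trains must be heading for a point of the reduced polytope shortly before each signal. We then show that a late change of course cannot save energy.

\subsection{The reserve is necessary}

Put $\Delta=(4\alpha^2)^{-1/3}s$, so that
\begin{equation}
\label{Delta}
\delta_*=3\alpha\Delta^2,\qquad (4\alpha\Delta^2)^2/(4\theta^2\Delta)=L.
\end{equation}
The {\em forecast} lateness at a signal is $z_{i,j}=e_i(h_{i,j}-\Delta)+\Delta\,y_i(h_{i,j}-\Delta)$. The error still to come is $\epsilon_{i,j}=\theta[W_i(h_{i,j})-W_i(h_{i,j}-\Delta)]$. Its variance is $O(s^4/L)$. Thus, for each fixed $\gamma>0$, all $|\epsilon_{i,j}|\le\gamma s^2$ with overwhelming probability.

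\begin{lemma}
\label{l3}
With overwhelming probability $z\in\cP\big((1-\eta/2)\delta_*,(1+\eta/2)w\big)$.
\end{lemma}

\begin{proof}
On a successful run the speed tolerance and the bound on $\dot y_i$ give $y_i=o(1)$ throughout $[h_{i,j}-\Delta,h_{i,j}]$. Integrating (\ref{ey}) we obtain
\begin{equation}
\label{taylor}
-(a+o(1))\Delta^2/2\le e_i(h_{i,j})-z_{i,j}-\epsilon_{i,j}\le(b+o(1))\Delta^2/2.
\end{equation}
Since $s^2\ll w$, all $|z_{i,j}|\le(1+\eta/2)w$ with overwhelming probability. This also gives the difference inequalities for which $\delta_{i,j}>4w$. Success is impossible if $\delta_{i,j}<-2w$. It remains to consider a constraint with $|\delta_{i,j}|\le4w=o(\Delta)$.

Let $t_*$ be the later of the two forecast times involved. Write $\epsilon_{i,j+1}-\epsilon_{i+1,j-1}=\epsilon'+\epsilon''$, where $\epsilon'$ accumulates before $t_*$ and $\epsilon''$ after $t_*$. Then $|\epsilon'|\le\eta\delta_*/4$ with overwhelming probability. The variable $\epsilon''$ is normal, has variance $(2-o(1))\theta^2\Delta$, and is independent of $\cF_{t_*}$. The event
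$$
{\mathcal B}=\left\{z_{i,j+1}-z_{i+1,j-1}>\delta_{i,j}-(1-\eta/2)\delta_*,\ \ |\epsilon'|\le\eta\delta_*/4\right\}
$$
belongs to $\cF_{t_*}$. Condition (\ref{sep}) says that $e_i(h_{i,j+1})-e_{i+1}(h_{i+1,j-1})\le\delta_{i,j}$. By (\ref{taylor}), a run in ${\mathcal B}$ can therefore succeed only if
$$
\epsilon''\le(1-\eta/4)\delta_*+(\alpha+o(1))\Delta^2=(1-3\eta/16+o(1))\,4\alpha\Delta^2.
$$
The normal tail estimate and (\ref{Delta}) now give
$$
e^{-L}=p\ge\PP[{\mathcal B}]\,\exp\left\{-[(1-3\eta/16)^2+o(1)]L\right\}.
$$
Hence $\PP[{\mathcal B}]\le e^{-cL}$.
\end{proof}

\subsection{A comparison strategy}

Choose a constant $\lambda>0$ with $4\lambda s\Delta\le\eta\delta_*/8$. We define an ideal strategy $\tilde y$ by altering $y$ near each signal time $h=h_{i,j}$. At the first time in $[h-\Delta,h]$ at which $|y_i|\ge2\lambda s$, if there is one, freeze the pace until time $h$. If $j<n$, cancel the resulting change in lateness by adding a constant to the pace on $[h,h+s]$. Elsewhere put $\tilde y_i=y_i$. Then $\tilde y$ is adapted and $|\tilde y_i-y_i|\le Cs$.

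Let $\tilde z_{i,j}$ be the lateness at the signals under $\tilde y$. Either the pace is frozen at time $h-\Delta$, or $|\tilde y_i|\le2\lambda s$ throughout $[h-\Delta,h]$. In both cases $|\tilde z_{i,j}-z_{i,j}-\epsilon_{i,j}|\le4\lambda s\Delta$. Thus all $|\tilde z_{i,j}-z_{i,j}|\le\eta\delta_*/4$ with overwhelming probability. By Lemma~\ref{l3} there is $\beta=e^{-cL}$ with
\begin{equation}
\label{inA}
\PP[\tilde z\in\cA]\ge1-\beta,\qquad \cA=\cP\big((1-\eta)\delta_*,(1+\eta)w\big).
\end{equation}

For a stand-alone strategy we can replace $\cA$ by a box inside it. Choose quantiles $z^-_{i,j}\le z^+_{i,j}$ with
$$
\PP[\tilde z_{i,j}>z^+_{i,j}]\le2\sqrt\beta\le\PP[\tilde z_{i,j}\ge z^+_{i,j}]
$$
and symmetrically for $z^-_{i,j}$. The rows of $\tilde z$ are independent. If $z^+_{i,j+1}-z^-_{i+1,j-1}$ violated its difference inequality, then $\tilde z\notin\cA$ with probability at least $4\beta$, contrary to (\ref{inA}). Likewise $|z^\pm_{i,j}|\le(1+\eta)w$. Thus the box $\prod[z^-_{i,j},z^+_{i,j}]$ lies in $\cA$. It contains $\tilde z$ with probability at least $1-4N\sqrt\beta$, which is again overwhelming. In the stand-alone case we rename this box $\cA$ and reduce $c$ so that $\PP[\tilde z\in\cA]\ge1-\beta$ still holds.

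\subsection{The energy estimate}

Put $F_0=-\log\mu(\cA)$. Because $\tilde y$ is bounded, inequality (\ref{ent}) in the Appendix shows that $F_0<\infty$. Let $f$ be the strategy given by Lemma~\ref{l1} for $\cA$. Since $\cA$ is convex, the strategy $f+\sqrt\beta(\tilde y-f)$ puts the signal values in $\cA$ whenever $\tilde z\in\cA$. By (\ref{ent}),
$$
F_0+\sqrt\beta\,\langle f,\tilde y-f\rangle+\tfrac12\beta\|\tilde y-f\|^2\ge(1-\beta)F_0-\beta\log(e/\beta).
$$
We have $\|f\|^2=2F_0$ and $\|\tilde y\|^2\le CN/\theta^2=e^{o(L)}$. Consequently
\begin{equation}
\label{vi}
\langle f,\tilde y\rangle\ge(2-o(1))F_0-o(1).
\end{equation}

Let ${\mathcal G}$ be the event in Lemma~\ref{l2}(iii). We claim that if $\gamma$ is a small enough constant then, on ${\mathcal G}$,
\begin{equation}
\label{young}
\sum_i\int[f_i\tilde y_i-\Phi(y_i)]\,dt\le(1+o(1))\sum_i\int\tfrac12f_i^2\,dt.
\end{equation}
Consider one train on one section, and let $Y$ be the maximum of $|y_i|$ on that section. Wherever $|y_i|\le2\lambda s$, (\ref{phi}) gives $f_iy_i-\Phi(y_i)\le(1+o(1))f_i^2/2$. If $Y<2\lambda s$ this applies on the whole section, and no alteration is made at the signal that ends it.

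Suppose instead that $Y\ge2\lambda s$. Take $\gamma\le c_0\lambda/2$. Wherever $|y_i|>\lambda s$ we have
$$
f_iy_i-\Phi(y_i)\le Y(|f_i|-\gamma s)^+-c_0y_i^2/2.
$$
Since $y_i$ and $\dot y_i$ are bounded, $|y_i|>Y/2$ on a part of the section of length at least $cY$. Therefore
$$
\int[f_iy_i-\Phi(y_i)]\,dt\le(1+o(1))\int\tfrac12f_i^2\,dt+\gamma s^2Y-cY^3
$$
on this section. The alteration at its final signal has size $O(s)$ and lasts for time $O(s)$. On ${\mathcal G}$ it changes $\int f_iy_i\,dt$ by at most $C\gamma s^3$. For small $\gamma$ we have $cY^3\ge\gamma s^2Y+C\gamma s^3$ whenever $Y\ge2\lambda s$. Summing over all sections proves (\ref{young}).

By the Cauchy--Schwarz inequality the complement of ${\mathcal G}$ contributes at most $\|f\|(CN\theta^{-2}e^{-cL})^{1/2}=o(F_0+1)$ to $\langle f,\tilde y\rangle$. Combining (\ref{cost2}), (\ref{vi}) and (\ref{young}) gives
$$
J/(\Gamma\theta^2)\ge(1-o(1))F_0-o(1)
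$$
uniformly over reliable strategies. This proves the lower bounds in Theorems~\ref{t1} and \ref{t2}. $\hfill\Box$

\section{Constructing a near optimal realistic strategy}
\label{s:up}

In the connected case put $d=(1+\eta)\delta_*$, $\cA=\cP(d,(1-\eta)w)$ and $\hat a=\hat b=\alpha$. In the stand-alone case put $d=(1+\eta)\delta_\circ$, let $\cA$ be any box in $\cP(d,(1-\eta)w)$, and put $\hat a=a$ and $\hat b=b$. We may assume $\mu(\cA)>0$. Let $f$ and $\xi$ be given by Lemma~\ref{l1}.

Define $\hat\alpha=2\hat a\hat b/(\hat a+\hat b)$ and $\zeta=(2\hat\alpha)^{1/3}s$. In both cases (\ref{dstar}) gives $s^3/\zeta+\zeta^2/(4\hat\alpha)=d/(1+\eta)$. We can therefore fix $0<\gamma<\frac12\min\{a,b,r(V)/V\}$ so small that
\begin{equation}
\label{gam}
(1+\gamma)\frac{s^3}{\zeta}+\frac{(\zeta/2+\gamma s)^2}{2}\left[\frac1{\hat a-\gamma}+\frac1{\hat b-\gamma}\right]+3\gamma s^2\le d.
\end{equation}
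Next fix $B$ so large that, with $\ell=Bs$,
\begin{equation}
\label{B}
C_1/\sqrt B\le\gamma/2,\qquad 3C_1\sqrt B\,s^2+(\zeta/2+\gamma s)\ell\le(\min\{\hat a,\hat b\}-\gamma)\ell^2/2.
\end{equation}
These conditions are homogeneous in $s$, so $\gamma$ and $B$ are constants.

\subsection{The driving algorithm}

Each train normally follows a smoothed version of the ideal strategy. It uses nearly full traction or braking only when it is about to miss a target.

\medskip\noindent{\bf Step 1. Smoothing.} Extend $f_i$ by zero before entry. Let $y^0_i$ be its convolution with the symmetric triangular probability density on $[0,2\ell]$, and let $e^0_i$ be the corresponding lateness. Then $y^0$ is adapted and
\begin{equation}
\label{smooth}
|e^0_i-\xi_i|\le M,\quad |y^0_i|\le M/\ell,\quad |\dot y^0_i|\le M/\ell^2,\quad \int(y^0_i)^2dt\le\int f_i^2dt.
\end{equation}

\medskip\noindent{\bf Step 2. Targets.} In the stand-alone case let $g_{i,j}$ be the point nearest to $\xi_i(h_{i,j}-2\ell)$ in the relevant side of the box. In the connected case put $g_{i,j}=\xi_i(h_{i,j}-2\ell)$ if $i=1$ or $j\ge n-1$, and define the other targets by
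$$
g_{i+1,j-1}=\max\left\{\xi_{i+1}(h_{i+1,j-1}-2\ell),\ g_{i,j+1}-\delta_{i,j}+d\right\}.
$$
Summing the inequalities of the nonempty set $\cA$ shows that each signal time on which $g_{i,j}$ depends is at most $h_{i,j}+2w$. Since $w\ll\ell$, the target is known by time $h_{i,j}-\ell$. The signal values of $\xi$ lie in $\cA$. Hence in both cases, using induction in the second,
\begin{equation}
\label{target}
|g_{i,j}-\xi_i(h_{i,j})|\le M,\qquad g_{i,j+1}-g_{i+1,j-1}\le\delta_{i,j}-d.
\end{equation}

\medskip\noindent{\bf Step 3. Correction.} Let $\nu(Z)$ be a nonincreasing Lipschitz function equal to $\hat b-\gamma$ for $Z\le-\gamma s^2$, to $0$ for $|Z|\le\gamma s^2/2$, and to $-(\hat a-\gamma)$ for $Z\ge\gamma s^2$. On the approach interval $[h-\ell,h]$, where $h=h_{i,j}$, define the miss $Z=Z_{i,j}$ by
\begin{equation}
\label{Z}
Z(t)=e^0_i(t)-g_{i,j}+\int_{h-\ell}^t(h-t')\,\nu(Z(t'))\,dt'
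\end{equation}
and add $\nu(Z(t))$ to $\dot y_i$. By (\ref{smooth}) and (\ref{target}) we have $|e^0_i-g_{i,j}|\le3M$ on this interval.

\medskip\noindent{\bf Step 4. Alarm (connected case only).} Let $t_A$ be the first time at which any miss reaches size $\gamma s^2/2$. From then on every train adds a further $(b-a)/2$ to $\dot y_i$ during its approach intervals. This centres the correction in the available range $[-a,b]$.

\medskip\noindent{\bf Step 5. Recovery.} At a signal, Steps 3 and 4 have added $O(\ell)$ to the pace and $O(\ell^2)$ to the lateness. Return both additions to zero during the next $\tau_{\min}/2$ units of time by making the added lateness a cubic. This contributes $O(\ell)$ to $y_i$ and $\dot y_i$.

\medskip\noindent{\bf Step 6. Cut-off.} If a train's own contribution to (\ref{M}), as observed so far, reaches $C_1\sqrt B\,s^2$, that train holds its current speed for the rest of the journey.

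\medskip
Before any cut-off, (\ref{B}) and (\ref{smooth}) give $|y^0_i|\le\gamma s$ and $|\dot y^0_i|\le\gamma/2$. Thus $y_i=O(s)$ and $-a+\gamma/2\le\dot y_i\le b-\gamma/2$ at all times. By (\ref{ey}) the strategy respects the limits on traction and braking. It also respects the speed tolerance because $s\ll\kappa$.

\subsection{Reliability}

By Lemma~\ref{l2}(i) we may assume $M<C_1\sqrt B\,s^2$, at the expense of probability $e^{-2L}$. There is then no cut-off, and
$$
e_i(h_{i,j})=g_{i,j}+Z_{i,j}(h_{i,j})+D(h_{i,j}),
$$
where $D(h)=\frac14(b-a)\min\{\ell,(h-t_A)^+\}^2$ in the connected case and $D=0$ otherwise. This lateness differs from $\xi_i(h_{i,j})$ by $O(s^2)=o(w)$. The time tolerances therefore hold, and so does every constraint (\ref{sep}) with $\delta_{i,j}>2w$. The other constraints have $|\delta_{i,j}|\le2w$ because $\cA$ is nonempty. For these the two values of $D$ differ by $O(\ell w)$, which is less than $\gamma s^2$.

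For $h=h_{i,j}$ define
$$
S^{\pm}_{i,j}=\max_{h-\ell\le t\le h}\left\{\pm\theta[W_i(h)-W_i(t)]-\zeta(h-t)/2\right\}.
$$
By time reversal and Appendix~\ref{a2}, each is stochastically dominated by an exponential variable with mean $\theta^2/\zeta$.

Suppose $Z(h)>\gamma s^2$. Let $t$ be the last time in the approach interval with $Z(t)\le\gamma s^2$, or $t=h-\ell$ if there is none. The full correction acts on $(t,h]$, and so (\ref{Z}) gives
$$
Z(h)\le Z(t)+S^+_{i,j}+(\zeta/2+\gamma s)(h-t)-(\hat a-\gamma)(h-t)^2/2.
$$
If $t=h-\ell$ then $Z(t)\le3M$, and the right side is at most $S^+_{i,j}$ by (\ref{B}). Otherwise $Z(t)=\gamma s^2$ and we maximize the quadratic. In every case
$$
Z_{i,j}(h)\le\gamma s^2+S^+_{i,j}+\frac{(\zeta/2+\gamma s)^2}{2(\hat a-\gamma)}.
$$
The same argument bounds $-Z_{i,j}(h)$, with $S^-_{i,j}$ and $\hat b$ in place of $S^+_{i,j}$ and $\hat a$.

By (\ref{gam}) and (\ref{target}), a constraint (\ref{sep}) can now fail only if
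$$
S^+_{i,j+1}+S^-_{i+1,j-1}>(1+\gamma)\theta^2L/\zeta.
$$
The two terms are independent, so this has probability at most $[1+(1+\gamma)L]e^{-(1+\gamma)L}$. Since $N=e^{o(L)}$, the total probability of failure is less than $e^{-L}=p$.

\subsection{Cost}

By Lemma~\ref{l2}(ii), with overwhelming probability $3M<\gamma s^2/2$ and there is no cut-off. On this event no correction or alarm occurs and $y=y^0$. Moreover $|\dot y_i|\le\gamma/2$, so (\ref{ey}) gives $u_i>0$ and the brakes are not used. The complementary event contributes at most $CNe^{-cL}=o(\theta^2)$ to (\ref{cost2}). From (\ref{phi}) and (\ref{smooth}),
$$
J/(\Gamma\theta^2)\le(1+o(1))\tfrac12\|f\|^2+o(1)=-(1+o(1))\log\mu(\cA)+o(1)
$$
uniformly in $\cA$. This completes the proofs of Theorems~\ref{t1} and \ref{t2}. $\hfill\Box$

\section{Regular timetables}
\label{s:reg}

The difference inequalities link the index pairs into at most $2m+n$ chains $(i,j),(i+1,j-2),\ldots$, on each of which $2i+j$ is constant.

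\subsection{The least buffer}

Some chain has $k=\min\{m,\lceil n/2\rceil\}$ members. Suppose $\delta\le(1-\eta)\delta_*$ and $z\in\cP((1-\eta/2)\delta_*,(1+\eta/2)w)$. Summing along that chain gives $(k-1)\eta\delta_*/2\le3w$, which is eventually false. The polytope is therefore empty, and Theorem~\ref{t1} gives $J_{\rm con}=\infty$.

If $\delta\ge(1+\eta)\delta_*$ then $\cP((1+\eta/2)\delta_*,(1-\eta/2)w)$ contains a cube about the origin. Apply the algorithm of Section~\ref{s:up} to this cube, with $\eta/2$ in place of $\eta$. Use the stand-alone targets, take $\hat a=\hat b=\alpha$, and keep the alarm on from the start. The strategy is stand-alone, and the proof of reliability applies with $D$ constant. This proves Corollary~\ref{c1}. $\hfill\Box$

\subsection{The least energy}

We estimate $F=F(\delta-d,w)$ and $F_{\rm box}=F_{\rm box}(\delta-d,w)$, where $d>0$ now denotes the buffer that remains after the reserve is deducted. We assume $d\ll w\ll d\min\{m,n\}$.

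\medskip\noindent{\bf Case 1: $\sigma\ll d\ll\sigma\sqrt n$.} Shift the clock of each train so that its uncontrolled lateness is a Brownian path $b_i$ which starts at time $2i\tau$ and has $b_i((2i+j)\tau)=z_{i,j}$. The difference inequalities say that the points $b_i+id$ are in increasing order at their common signal times.

For an upper bound on $F$, fix $k$ and divide the fleet into groups of $k$ trains, completing the last group with dummy trains. Ask the paths $b_i+id$ in each group to stay ordered at all times, inside the interval of length $kd$ centred on their starting points. This implies all the constraints. With probability tending to one, no path in a group moves by more than $d/4$ before the last one starts. By (\ref{surv}) each group therefore complies with probability at least
$$
c_k\exp\left[-\frac{\pi^2(k+1)(2k+1)}{12k}\,\frac{n\sigma^2}{d^2}\right]
$$
for some $c_k>0$. When $k=1$ this event confines the signal values to a box inside the polytope. Taking first $k$ large and then $k=1$ gives
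\begin{equation}
\label{Fup}
F\le(\pi^2/6+o(1))N\sigma^2/d^2,\qquad F_{\rm box}\le(\pi^2/2+o(1))N\sigma^2/d^2.
\end{equation}

For a lower bound on $F$, fix $\gamma>0$. Consider the event that every path stays within $\gamma d$ of its linear interpolation between signals. It is independent of the signal values. By Appendix~\ref{a2} its probability is at least
$$
(1-2e^{-2\gamma^2d^2/\sigma^2})^N=\exp[-o(N\sigma^2/d^2)].
$$
Choose $k$ with $w/d\ll k\ll\min\{m,n\}$. If this event occurs and the constraints hold, then any $k$ consecutive paths $b_i+i(1+2\gamma)d$ stay ordered for a time $(n-2k)\tau$ inside a fixed interval of length $k(1+2\gamma)d+2w$. Applying (\ref{surv}) to $\lfloor m/k\rfloor$ independent groups gives
$$
F\ge(\pi^2/6-o(1))N\sigma^2/[(1+2\gamma)d]^2.
$$
Since $\gamma$ is arbitrary, the first estimate in (\ref{Fup}) is sharp.

Now take a box in the polytope, with side lengths $\omega_{i,j}$. Summing the constraints along each chain gives
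$$
\sum_{i,j}\omega_{i,j}\le Nd+2w(2m+n)=(1+o(1))Nd.
$$
Choose an integer $R$ with $d^2/\sigma^2\ll R\ll n$ and define
$$
G(\omega_1,\ldots,\omega_R)=-\log\PP\left[\,|\theta W(j\tau)|\le\omega_j/2\ \mbox{ for } j=1,\ldots,R\,\right].
$$
This function is decreasing in each variable, and it is convex by Pr\'ekopa's theorem. Cut each journey into runs of $R$ sections, apply the Markov property and Anderson's inequality, and average over the $R$ possible offsets. Then use Jensen's inequality. The negative logarithm of the measure of the box is at least
$$
\frac1R\sum_{i=1}^m\sum_{j=0}^{n-R}G(\omega_{i,j+1},\ldots,\omega_{i,j+R})\ge\frac{m(n-R+1)}{R}\,G(\bar\omega,\ldots,\bar\omega),
$$
where $\bar\omega=(1+o(1))d$. The interpolation argument above and (\ref{surv}) with $k=1$ give $G(\bar\omega,\ldots,\bar\omega)\ge(\pi^2/2-o(1))R\sigma^2/d^2$. Thus the second estimate in (\ref{Fup}) is also sharp.

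\medskip\noindent{\bf Case 2: $d\ll\sigma$.} The density of $\mu$ is at most $(2\pi\sigma^2)^{-N/2}$. After a translation, a chain with $k$ members is an ordered $k$-tuple in an interval of length $kd+2w$. Such tuples have volume $(kd+2w)^k/k!\le d^ke^{k+2w/d}$. Hence $F\ge N[\log(\sigma/d)-C]$. On the other hand the cube $[-d/2,d/2]^N$ lies in the polytope, and the density on it is at least $(C\sigma)^{-N}$. Therefore $F\sim F_{\rm box}\sim N\log(\sigma/d)$.

\medskip
Finally apply these estimates to the arguments that appear in Theorems~\ref{t1} and \ref{t2}, with $\eta$ small. Under the hypotheses of Corollary~\ref{c2} the remaining buffer is $d=(1+O(\eta))(\delta-\delta_*)$ in each bound, and $F\to\infty$. Letting $\eta\to0$ proves Corollary~\ref{c2}. $\hfill\Box$

\section{A case study}
\label{s:cs}

\begin{cs}
We evaluate the constants using the Glasgow to Edinburgh data in \cite{hpa}. Take $V=75700/3120\approx24.26$ ms$^{-1}$ and $\theta\approx0.5371$ s$^{1/2}$. The performance functions give $H(V)\approx0.375$, $K(V)\approx0.446$ and $r(V)\approx0.146$ ms$^{-2}$. The unit of excess energy is $\Gamma\theta^2\approx1.02$ J kg$^{-1}$, whereas $r(V)X\approx11050$ J kg$^{-1}$. For $p=10^{-6}$ we obtain $\delta_*\approx11.7$ s and $\delta_\circ\approx12.5$ s. The buffer tested in \cite[Case Study 6]{hpa} is $60$ s. $\hfill\Box$
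\end{cs}

\begin{remark}
These figures indicate scale only. The real service has stops. Also the relative change of speed $\alpha\Delta$ in a critical correction is about one quarter, so the data are not deep inside the regime (\ref{regime}). $\hfill\Box$
\end{remark}

\section{Conclusions}

For identical cruising trains, in the limit (\ref{regime}), a buffer time divides into two parts. A reserve $\delta_*$ covers errors that occur too close to a signal to be corrected. It is proportional to $\theta^{4/3}$ and, for a given $p$, does not depend on the length of the journey. On a long regular service no exchange of information can reduce it. The rest of the buffer determines the least expected energy through a Gaussian probability, and this is where communication helps.

We have not treated stops, gradients or scheduled changes of speed. We have also not closed the gap in Theorem~\ref{t2} when $a\ne b$ and the buffers are comparable with $\delta_*$.

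\appendix

\section{Appendix: Mathematical background}

\subsection{Entropy and control cost}
\label{a1}

We use two results from \cite{fol,leh}. If an adapted drift $g$ is added to $\theta W$, the law of the resulting process has relative entropy at most $\frac12\|g\|^2$ with respect to the law of $\theta W$. Conversely, a process whose law has finite relative entropy is, in its own filtration, the sum of a scaled Wiener process and a drift for which equality holds. For a law obtained by conditioning, this drift is the Doob transform used in Lemma~\ref{l1}.

Suppose $g$ puts the signal values in $\cA$ with probability at least $1-\beta$, where $\beta\le1/2$. Relative entropy cannot increase when we observe only whether this event occurs. Hence
\begin{equation}
\label{ent}
\tfrac12\|g\|^2\ge-(1-\beta)\log\mu(\cA)-\beta\log(e/\beta).
\end{equation}

\subsection{Gaussian inequalities}
\label{a2}

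The maximum of $\theta W(t)-\zeta t/2$ over $t\ge0$ is exponential with mean $\theta^2/\zeta$. A Brownian bridge with variance rate $\theta^2$ and duration $\tau$ leaves $[-x,x]$ with probability at most $2\exp[-2x^2/(\theta^2\tau)]$. Anderson's inequality \cite{and} states that translation cannot increase the centred Gaussian measure of a symmetric convex set. Pr\'ekopa's theorem \cite{pre} implies that the Gaussian measure of a box is a log-concave function of its endpoints.

\subsection{Ordered Brownian paths in an interval}

Let $k$ independent paths with variance rate $\theta^2$ start from an ordered point $x\in(0,\Lambda)^k$. Let $P_x(t)$ be the probability that they stay ordered and inside the interval until time $t$. The principal Dirichlet eigenfunction of this simplex is $\Psi(x)=|\det[\sin(\pi jx_i/\Lambda)]_{i,j=1}^k|$, and the eigenvalue of $-\frac12\theta^2\nabla^2$ is
$$
\lambda_k=\pi^2\theta^2k(k+1)(2k+1)/(12\Lambda^2).
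$$
We have
\begin{equation}
\label{surv}
e^{-\lambda_kt}\,\Psi(x)/\max\Psi\le P_x(t)\le e^{5k-\lambda_kt}.
\end{equation}
The first inequality follows by applying the killed semigroup to $\Psi$. For the second put $t_0=\Lambda^2/(k\theta)^2$. Then $\lambda_kt_0\le5k$, so we may assume $t\ge t_0$. The killed kernel is bounded by the free kernel. The Cauchy--Schwarz inequality therefore gives
$$
P_x(t)\le(4\pi\theta^2t_0)^{-k/4}(\Lambda^k/k!)^{1/2}e^{-\lambda_k(t-t_0)}.
$$
The factor in front of the exponential is at most $1$ because $k^k/k!\le e^k$ and $e^2<4\pi$.

\begin{thebibliography}{99}

\bibitem{alb22} A. Albrecht, P. Howlett and P. Pudney, Optimal driving strategies for two successive trains on level track with safe separation, {\em IEEE Trans. Intell. Transp. Syst.} 23 (2022), 280--295.

\bibitem{alb18} A. Albrecht, P. Howlett, P. Pudney, X. Vu and P. Zhou, The two-train separation problem on non-level track, {\em Transp. Res. B} 111 (2018), 135--167.

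\bibitem{and} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, {\em Proc. Amer. Math. Soc.} 6 (1955), 170--176.

\bibitem{bai} J. Baik, A. Borodin, P. Deift and T. Suidan, A model for the bus system in Cuernavaca (Mexico), {\em J. Phys. A} 39 (2006), 8965.

\bibitem{bat} J. Bather and H. Chernoff, Sequential decisions in the control of a spaceship, {\em Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol. 3, 1967.

\bibitem{car} R. Carmona, M. Cerenzia and A. Z. Palmer, The Dyson and Coulomb games, arXiv:1808.02464.

\bibitem{fis} M. E. Fisher, Walks, walls, wetting, and melting, {\em J. Stat. Phys.} 34 (1984), 667--729.

\bibitem{fle} W. H. Fleming, Exit probabilities and optimal stochastic control, {\em Appl. Math. Optim.} 4 (1978), 329--346.

\bibitem{fol} H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, in {\em Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69, Springer, 1985.

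\bibitem{goo} J. Goodwin, D. Fletcher and R. Harrison, A methodology for robust multi-train trajectory planning under dwell-time and control-point uncertainty, {\em Proc. Inst. Mech. Eng. F} 234 (2020), 596--606.

\bibitem{hkp} P. Howlett, M. Kapsis and P. Pudney, Optimal driving strategies for a fleet of trains, arXiv:2602.16205.

\bibitem{hpa} P. Howlett, P. Pudney and A. Albrecht, Optimal driving strategies for a fleet of trains on level track with prescribed intermediate signal times and safe separation, {\em Transportation Science}, doi:10.1287/trsc.2022.1170. Section numbers refer to arXiv:2104.00135.

\bibitem{hun} L. Hunsberger, Algorithms for a temporal decoupling problem in multi-agent planning, {\em Proc. AAAI}, 2002.

\bibitem{kap} H. J. Kappen, Linear theory for control of nonlinear stochastic systems, {\em Phys. Rev. Lett.} 95 (2005), 200201.

\bibitem{kro} L. Kroon, G. Mar\'oti, M. Retel Helmrich, M. Vromans and R. Dekker, Stochastic improvement of cyclic railway timetables, {\em Transp. Res. B} 42 (2008), 553--570.

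\bibitem{leh} J. Lehec, Representation formula for the entropy and functional inequalities, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 49 (2013), 885--899.

\bibitem{lin} F. Lin, M. Fardad and M. R. Jovanovi\'c, Optimal control of vehicular formations with nearest neighbor interactions, arXiv:1112.4113.

\bibitem{lov} L. Lov\'asz and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, {\em Proc. FOCS}, 2006.

\bibitem{pre} A. Pr\'ekopa, On logarithmic concave measures and functions, {\em Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{wan} P. Wang and R. M. P. Goverde, Multiple-phase train trajectory optimization with signalling and operational constraints, {\em Transp. Res. C} 69 (2016), 255--275.

\bibitem{zhe} L. Zhen, W. Gu, M. Shen, W. Fan and F. Xiao, Stability and optimal design of adaptive linear bus holding on open chains and loops, arXiv:2610.18253.

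\end{thebibliography}

\end{document}
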